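\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddb}{\mathrm{i}\partial\bar\partial}

\begin{document}

\title{Multiple roots of inexact polynomials\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two randomized algorithms for the roots and multiplicities of a
polynomial of degree $n$ whose coefficient vector is known to $b$ bits in
the Euclidean norm. They take $\Ot(nb)$ bit operations, which is the size of
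the input up to logarithmic factors, and together they need no prior
information on the multiplicities. With high probability, the first algorithm
finds every root whose structure-preserving condition number $\kappa$
satisfies $b\ge 3\log_2\kappa+C\log_2 n$, along with its exact multiplicity,
however ill-conditioned the other roots are. If all roots satisfy this
inequality, it returns nothing else, and the second algorithm refines each
root to $b-\log_2\kappa-O(\log n)$ correct bits. The factor $3$ cannot be
lowered. We also prove that, with respect to the volume of any pejorative
manifold, the mean square condition number of an $m$-fold root is exactly
$1/m$, and we give a smoothed bound. Hence, for every multiplicity structure,
most polynomials with that structure are solved from $O(\log n)$ bits per
coefficient in $\Ot(n)$ bit operations.
\end{abstract}

\section{Introduction}

This paper shows that well-conditioned multiple roots of an inexact
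polynomial can be computed, together with their multiplicities, in about the
time it takes to read the coefficients. Conditioning is meant in the
structure-preserving sense of Kahan \cite{kahan} and Zeng \cite{zeng}.

A perturbation of size $2^{-b}$ scatters an $m$-fold root over a distance of
about $2^{-b/m}$. Methods that locate a multiple root by enclosing the
resulting cluster therefore need about $m$ bits of each coefficient for each
bit of the root. The algorithms with proven complexity in
\cite{bssxy,msw,pan02} are of this kind. For instance, the algorithm of
Mehlhorn, Sagraloff and Wang \cite{msw} is given the number of distinct roots
and access to arbitrarily accurate coefficients. Its cost bound contains a term
$n^3$, and a term $ntm$ for $t$ bits of a root when $m$ is the largest
multiplicity. Moroz \cite{moroz} reached a cost nearly linear in $n$ and in the
logarithm of the ordinary condition number; see also \cite{imbach}. That
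number is infinite at a multiple root.

Kahan \cite{kahan} observed that a multiple root has a finite condition number
if the perturbation stays on the {\em pejorative manifold} of polynomials with
the same multiplicities. Zeng \cite{zeng} turned this into a very successful
method: repeated numerical GCD computations identify the manifold, and the
Gauss-Newton iteration projects the data onto it. Three questions remain after
that work. First, the convergence results are local, and no noise level is
given at which the multiplicities are sure to be identified. (Wu and Zeng
\cite{wuzeng} later proved that the problem is well posed for sufficiently
small noise.) Second, the method takes $O(n^3)$ arithmetic operations. Third,
the experiments show that high multiplicities do not harm the condition
number, and this is left unexplained. We address all three for the unweighted
coefficient norm.

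Let $p$ have degree $n$ and distinct roots $z_j$ of multiplicities $\ell_j$,
and let $\kappa_j$ be the structure-preserving condition number of $z_j$
(Definition~\ref{def:kappa}). The input is an approximation of $p$ with
relative Euclidean error about $\eps=2^{-b}$, together with $b$. Our main result,
Theorem~\ref{thm:main}, states that $\Ot(nb)$ bit operations achieve the
following with high probability.
\begin{itemize}
\item Every root with $\kappa_j^3\,\eps\le n^{-C}$ is found with its exact
multiplicity. Here $C$ is an absolute constant, and nothing is assumed about
the remaining roots.
\item If all roots satisfy this condition, the whole multiplicity structure is
found, and each $z_j$ is computed with chordal error at most
$n^{O(1)}\kappa_j\,\eps$.
\end{itemize}
The exponent $3$ is the smallest possible, and the error bound is optimal up to
the power of $n$ (\S\ref{sec:sharp}).

Algorithm A in \S\ref{sec:A} proves the first statement. It computes no GCD and
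makes no rank decision. It solves one structured least squares problem with a
random right-hand side, and from the solution it forms two polynomials $g$ and
$h$ of degree at most $n$. Each well-conditioned root of $p$, whatever its
multiplicity, is close to a well-conditioned {\em simple} root of $g$, and the
residue of $h/g$ there rounds to the multiplicity. Algorithm B in
\S\ref{sec:B} uses the same construction in a quadratically convergent
refinement. It has to expand a polynomial from its roots in $\Ot(nb)$ bit
operations, which we do with a randomly balanced product tree.

In \S\ref{sec:avg} we show that the hypothesis on $\kappa_j$ holds on most of
every pejorative manifold. The mean of $\kappa_j^2$ over the manifold is exactly
$1/\ell_j$, so a higher multiplicity makes a root better conditioned on
average. A polynomial bound also holds for distributions concentrated near any
prescribed polynomial. It follows in \S\ref{sec:comb} that, for every
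multiplicity structure, $O(\log n)$ bits per coefficient and $\Ot(n)$ bit
operations suffice for most polynomials.

The results are asymptotic. We have not optimized the powers of $n$, and we
report no numerical experiments.

\section{Preliminaries}

\subsection{Notations}

Throughout, $n\ge2$ and $P_n$ is the space of complex polynomials of degree at
most $n$. A polynomial is identified with its vector of coefficients, in
increasing powers. The Euclidean norm is $\|\cdot\|$ and the 1-norm is
$\|\cdot\|_1$. A nonzero $u\in P_n$ has $n$ roots on the Riemann sphere, where
$\infty$ has multiplicity $n-\deg u$. Errors in roots are measured by the
chordal distance
\[ \chi(z,z')=\frac{|z-z'|}{\sqrt{1+|z|^2}\sqrt{1+|z'|^2}} . \]
The reversal $u^*(x)=x^nu(1/x)$ preserves the norm and inverts the roots, and
inversion preserves $\chi$.

We write $X\lesssim Y$ if $X\le n^CY$ for an absolute constant $C$, and $O^*(Y)$
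for a quantity of norm $\lesssim Y$. The symbol $\Ot$ hides powers of
$\log(nb)$. A convolution or discrete Fourier transform of length $n$ with
$\Ot(b)$-bit numbers costs $\Ot(nb)$ bit operations.

The unknown polynomial $p\in P_n$ has distinct roots $z_1,\dots,z_k$ with
multiplicities $\ell_1,\dots,\ell_k$. The data are an integer $b\ge\log_2n$ and a
polynomial $f\in P_n$ with dyadic coefficients of $O(b)$ bits, such that
\begin{equation}\label{data}
 \tfrac12\le\|p\|\le2,\qquad \|f-p\|\le\eps=2^{-b}.
\end{equation}

Let $Su=(u-u(0))/x$. For $z\in\mathbb C$ define
\[ \Dl_zu=\frac{u(x)-u(z)}{x-z}=\sum_{t=0}^{n-1}z^tS^{t+1}u,
\qquad\mbox{and let}\quad \Omega=\{\,|z|\le1+3/n\,\}. \]
For $z\in\Omega$, the quantities $\|\Dl_zu\|$, $|u(z)|$, $|u'(z)|$ and $|u''(z)|$
are all $\lesssim\|u\|$. We use this without comment.

\subsection{Basic definitions and lemmas}

A {\em unit form} is an element of $P_1$ of norm one. For finite $z$ let
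\[ \lambda_z=\frac{x-z}{\sqrt{1+|z|^2}},\qquad
   \mu_z=\frac{\bar zx+1}{\sqrt{1+|z|^2}}, \]
and let $\lambda_\infty=1$, $\mu_\infty=x$. These are orthonormal bases of $P_1$.
The root of $\lambda_z+t\mu_z$ is at chordal distance $|t|/\sqrt{1+|t|^2}$ from $z$.

\begin{lemma}\label{lem:move}
Let $u=c\,\lambda_1\cdots\lambda_n$, where the $\lambda_i$ are unit forms.
\begin{itemize}
\item[\em(a)] $\|u\|/\sqrt2\le\|u/\lambda_i\|\le\sqrt2\,n\|u\|$.
\item[\em(b)] If $\mu_1,\dots,\mu_n$ are unit forms, $|t_i|\le\tau\le1/(4n^2)$ and
$\hat u=c\prod(\lambda_i+t_i\mu_i)$, then
\[ \hat u=u+O^*(\tau\|u\|),\qquad
   \hat u=u+\sum_it_i\,\mu_iu/\lambda_i+O^*(\tau^2\|u\|). \]
\end{itemize}
\end{lemma}

\begin{proof}
Multiplication by a unit form has norm at most $\sqrt2$, which gives the lower
bound in (a). For the upper bound we may assume, by reversal, that the root $z$ of
$\lambda_i$ has $|z|\le1$. Then
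$\|u/\lambda_i\|\le\sqrt2\|\Dl_zu\|\le\sqrt2\,n\|u\|$. Thus replacing one factor by
another unit form multiplies the norm by at most $2n$. The terms of degree $s$
in the $t_i$ in the expansion of $\hat u$ therefore have total norm at most
$(2n^2\tau)^s\|u\|$, and (b) follows.
\end{proof}

For the roots of $p$ put
\[ v_j=\mu_{z_j}\,p/\lambda_{z_j},\qquad
   V_j=\operatorname{span}\{\,p,\ v_i\ (i\ne j)\,\}. \]
The polynomials $p,v_1,\dots,v_k$ are linearly independent, because $v_j$ is the
only one that vanishes at $z_j$ to order less than $\ell_j$. For finite $z_j$ we
also use $q_j=p/(x-z_j)$, which satisfies $\|q_j\|\lesssim\|p\|$ and
\begin{equation}\label{vq}
 v_j=\bar z_j\,p+(1+|z_j|^2)\,q_j .
\end{equation}
In particular $q_i\in V_j$ for every finite $z_i\ne z_j$.

\begin{definition}\label{def:kappa}
The {\bf structure-preserving condition number} of $z_j$ is
\[ \kappa_j=\frac{\|p\|}{\ell_j\,\dist(v_j,V_j)} . \]
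We write $K=\max_j\kappa_j$.
\end{definition}

Moving each $z_i$ by $t_i$ changes $p$, up to scaling and to first order, by
$\sum\ell_it_iv_i$. So $\kappa_j$ is the largest first order ratio of the chordal
displacement of $z_j$ to the relative change of $p$, among perturbations that keep
all multiplicities. It is unchanged by reversal.

\medskip\noindent{\bf Remark:}
This is a projective, root-by-root form of the condition number $\kappa_{\ell,I}$
of \cite{zeng}, which for monic $p$ of degree $n$ is the reciprocal of the
smallest singular value of $[\ell_1q_1,\dots,\ell_kq_k]$. We have
$\kappa_j\le\sqrt2\,n\|p\|\,\kappa_{\ell,I}$, so our results apply with that number
too. Indeed, let $u\in q_j+V_j$. Then $u=\tilde u\prod(x-z_i)^{\ell_i-1}$ with
$\tilde u\in P_k$. If $\lambda$ is a unit linear factor of $\tilde u$, then
$u/\lambda$ is a combination of the $q_i$ in which $q_j$ has the coefficient
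$1/\lambda(z_j)$. Hence
$(1+|z_j|^2)^{-1/2}\le\ell_j\kappa_{\ell,I}\sqrt2\,n\|u\|$, and the claim follows
from (\ref{vq}).

\begin{lemma}\label{lem:kappa}
Let $\frac12\le\|p\|\le2$.
\begin{itemize}
\item[\em(a)] $\kappa_j\ge1/(2n^2)$.
\item[\em(b)] If $z_j$ is finite and $u\in c\,q_j+V_j$, then
$|c|\lesssim\kappa_j(1+|z_j|^2)\|u\|$.
\item[\em(c)] If $z_j\in\Omega$ and $z_i$ is another finite root, then
$|z_i-z_j|\gtrsim1/\kappa_j$.
\item[\em(d)] There is an absolute constant $C$ with the following property. If
$\chi(\hat z_i,z_i)\le\eta\le n^{-C}/K$ for all $i$, then the $\hat z_i$ are distinct,
and a polynomial $\hat p$ with roots $\hat z_i$ of multiplicities $\ell_i$ has
condition numbers $\hat\kappa_j\le4\kappa_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds since $\|v_j\|\le2n\|p\|$, and (b) follows from (\ref{vq}). For (c),
apply (b) to $q_j-q_i$ and use the identity
\begin{equation}\label{qq}
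 q_j-q_i=(z_j-z_i)\,\Dl_{z_j}q_i .
\end{equation}

For (d), let $J=[p,v_1,\dots,v_k]$ and $y=(y_0,\dots,y_k)^\top$. By
Definition~\ref{def:kappa}, $|y_j|\lesssim K\|Jy\|$ for $j\ge1$, and then also for
$j=0$. Obtain $\hat p$ from $p$ by replacing each $\lambda_{z_i}$ with
$\lambda_{z_i}+t_i\mu_{z_i}$, where $|t_i|\le2\eta$. Up to a factor of modulus one,
\[ \hat v_j=(\mu_{z_j}-\bar t_j\lambda_{z_j})\,\hat p\,/\,(\lambda_{z_j}+t_j\mu_{z_j}). \]
By Lemma~\ref{lem:move}(b), $\hat J=[\hat p,\hat v_1,\dots,\hat v_k]$ equals
$J+O^*(\eta)$. For large $C$ we get $\|\hat Jy\|\ge\frac12\|Jy\|$ for all $y$, and
$\|\hat p\|\le2\|p\|$. So $\hat J$ is injective, which forces the $\hat z_i$ to be
distinct, and $\hat\kappa_j\le4\kappa_j$.
\end{proof}

\subsection{Fast computation of simple roots}

We use two published results.

\begin{theorem}[Moroz {\cite[Theorems 1 and 2]{moroz}}]\label{thm:moroz}
Let $u\in P_n$ with $\|u\|_1\le2^\tau$, let $m>1$, and put $d=\min(m-1,n)$. Each of
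the following can be computed in $\Ot(n(m+\tau))$ bit operations.
\begin{itemize}
\item[\em(a)] A family of $O(n/d)$ pairs $(a_\nu,u_\nu)$ with
$\|u\circ a_\nu-u_\nu\|_1\le3\|u\|_12^{-m}$. Here $u_\nu\in P_d$ has coefficients of
$O(m+\tau)$ bits, and the affine maps $a_\nu$ take the unit disk onto disks that
cover it, of radii between a constant times $1/n$ and $1$.
\item[\em(b)] The values of $u$ at $n$ given points of the unit disk, with error at
most $\|u\|_12^{-m}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Pan {\cite[Theorem 2.1.1]{pan02}}]\label{thm:pan}
Let $u$ have degree $d$, leading coefficient $c$ and all its roots in the unit disk,
and let $m\ge d\log d$. In $\Ot(dm)$ bit operations one can compute
$\zeta_1,\dots,\zeta_d$ with $\|u-c\prod(x-\zeta_i)\|_1\le2^{-m}\|u\|_1$.
\end{theorem}

After rescaling the variable, Theorem~\ref{thm:moroz}(b) applies to points of
$\Omega$. The next lemma follows the root isolation method of \cite{moroz}. We
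give the proof because our polynomial may also have ill-conditioned roots.

\begin{lemma}\label{lem:cand}
Let $g\in P_n$ with $\|g\|\lesssim1$, and let $\eps=2^{-b}\le n^{-C}$ for a
sufficiently large $C$. In $\Ot(nb)$ bit operations one can compute $O(n)$
{\bf candidates} in the disk $|\zeta|\le1+2/n$ such that every root $\zeta_*$ of $g$
with $|\zeta_*|\le1+1/n$ and $|g'(\zeta_*)|\ge\eps$ is within $\eps^2$ of a candidate.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:moroz}(a) to $u(x)=g((1+1/n)x)$, with $m=O(b)$ chosen so that
$\|u\circ a_\nu-u_\nu\|_1\le\eps^4$. The roots of $u_\nu(t)+\eps^4t^{2d}$ have modulus at
most $R=\max\{1,(\|u_\nu\|_1/\eps^4)^{1/d}\}$. Scaling them into the unit disk changes
norms by a factor $2^{O(b)}$, since $R^{2d}=2^{O(b)}$. So Theorem~\ref{thm:pan} yields,
in $\Ot(db)$ bit operations, a product $\tilde u_\nu$ of $2d$ known linear factors with
$\|u\circ a_\nu-\tilde u_\nu\|_1\le3\eps^4$. Map the roots of all $\tilde u_\nu$ back to
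the variable of $g$, with error at most $\eps^2/2$, and keep those of modulus at most
$1+2/n$. The number of candidates and the cost are as stated.

Write $\zeta_*=(1+1/n)a_\nu(t_*)$ with $|t_*|\le1$. On the circle
$|x-\zeta_*|=\eps^2/2$ we have $|g|\ge\eps^3/2-O^*(\eps^4)\ge\eps^3/4$. This circle
corresponds to a circle inside $|t|\le1+1/n$, where
$|u\circ a_\nu-\tilde u_\nu|\le3e^2\eps^4<\eps^3/4$. By Rouch\'e's theorem it encloses a
root of $\tilde u_\nu$.
\end{proof}

\section{Algorithm A: multiplicities and initial root estimates}\label{sec:A}

\subsection{Remarks on previous work}

The classical reduction to simple roots, which \cite{zeng} carries out numerically,
divides $p$ by $GCD(p,p')$. Another approach obtains the distinct roots from a
Hankel pencil of power sums \cite{kvb}. Both require the number $k$ of distinct
roots to be decided first. We compute instead an approximate {\em random multiple}
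of the squarefree part, of degree at most $n$. This removes the need for $k$, and
the extra factor is what makes the roots provably well conditioned.

The algebra behind the construction is classical. Lemma~\ref{lem:herm} goes back to
Hermite; see \cite{krein}. Our expression for a multiplicity as a residue is the
formula for a Gaussian quadrature weight in terms of a polynomial of the second
kind \cite{szego}. Least squares problems with random right-hand sides are a
known device for sampling \cite{py}. The contribution of this section is the
stability estimate in Theorem~\ref{thm:filter} and the algorithm built on it.

\subsection{Turning multiple roots into simple roots}

For $u\in P_n$, the {\em B\'ezout matrix} $B(u)$ is the symmetric $n\times n$ matrix
defined by
\begin{equation}\label{bez}
 \sum_{s,t=0}^{n-1}B(u)_{st}\,x^sy^t=\frac{u(x)u'(y)-u'(x)u(y)}{x-y}
 =u'(x)(\Dl_xu)(y)-u(x)(\Dl_xu')(y).
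\end{equation}
It satisfies $\|B(f)-B(p)\|\lesssim\|f-p\|$ when $\|f\|,\|p\|\le3$. In this section,
sums over $i$ run over the finite roots of $p$.

\begin{lemma}\label{lem:herm}
$B(p)=\sum_i\ell_i\,q_iq_i^\top$.
\end{lemma}

\begin{proof}
Insert $p'=\sum\ell_iq_i$ in (\ref{bez}), and use
$p(x)q_i(y)-q_i(x)p(y)=(x-y)q_i(x)q_i(y)$.
\end{proof}

Let $M$ be the power of two with $8n^2\le M<16n^2$.

\begin{definition}
Let $f\in P_n$ and $0<\dl\le1$. Choose $c$ and the $2n$ entries of a vector $r$
independently and uniformly from $\{1,\dots,M\}$. Let $w=A^+r$ be the least squares
solution of
\begin{equation}\label{lsq}
 Aw=r,\qquad A=\left[\begin{array}{c}I\\ B(f)/\dl\end{array}\right].
\end{equation}
The operator $L=c+\sum_{t=0}^{n-1}w_tS^{t+1}$ on $P_n$ is a {\bf filter} for $(f,\dl)$.
\end{definition}

A filter commutes with every $\Dl_z$, since both are polynomials in $S$. The
coefficient of $x^t$ in $\Dl_zu$ is $(S^{t+1}u)(z)$, so
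\begin{equation}\label{Lval}
 (Lu)(z)=c\,u(z)+w^\top\Dl_zu .
\end{equation}

\begin{theorem}\label{thm:filter}
Let $\frac12\le\|p\|\le2$ and $\|f-p\|\le\dl\le1$. Let $L$ be a filter for $(f,\dl)$,
and put $g_0=Lp$ and $h_0=Lp'$.
\begin{itemize}
\item[\em(a)] $\|L\|\lesssim1$, \ $Lq_i=\Dl_{z_i}g_0$, \ and \
$h_0=\sum_i\ell_i\,\Dl_{z_i}g_0$.
\item[\em(b)] $|g_0(z_i)|\lesssim\dl\,\kappa_i\max(1,|z_i|)$ for every finite root $z_i$.
\item[\em(c)] $|h_0(z_j)-\ell_j\,g_0'(z_j)|\lesssim\dl\,\kappa_j^2$ for every root
$z_j\in\Omega$.
\item[\em(d)] For each root $z_j\in\Omega$, we have $|g_0'(z_j)|\gtrsim1/\kappa_j$ with
probability at least $1-1/M$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The vector $Aw$ is an orthogonal projection of $r$, and $\|r\|\lesssim1$. Hence
$\|w\|\lesssim1$ and $\|B(f)w\|\lesssim\dl$. The first bound gives $\|L\|\lesssim1$. The
identities follow from $q_i=\Dl_{z_i}p$ and $p'=\sum\ell_iq_i$.

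(b) Let $e=B(p)w$, so that $\|e\|\lesssim\dl$. By (\ref{Lval}),
$g_0(z_i)=w^\top q_i$. With $c_i=\ell_ig_0(z_i)$, Lemma~\ref{lem:herm} gives
\[ e=\sum_ic_iq_i,\qquad x\,e=\sum_ic_iz_iq_i+\Big(\sum_ic_i\Big)p . \]
Lemma~\ref{lem:kappa}(b), applied to both, yields
$|c_i|\max(1,|z_i|)\lesssim\dl\kappa_i(1+|z_i|^2)$.

(c) By (a),
\[ h_0(z_j)-\ell_jg_0'(z_j)
 =g_0(z_j)\sum_{i\ne j}\frac{\ell_i}{z_j-z_i}-\sum_{i\ne j}\frac{c_i}{z_j-z_i}. \]
The first term is $O^*(\dl\kappa_j^2)$ by (b) and Lemma~\ref{lem:kappa}(c). The
individual $c_i$ may be large, so we estimate the second sum as a whole. By (\ref{qq}),
\[ \Dl_{z_j}(e-c_jq_j)=\sum_{i\ne j}c_i\,\frac{q_j-q_i}{z_j-z_i}
 \ \in\ \Big(\sum_{i\ne j}\frac{c_i}{z_j-z_i}\Big)q_j+V_j . \]
The left side is $O^*(\dl\kappa_j)$. By Lemma~\ref{lem:kappa}(b), the sum is
$O^*(\dl\kappa_j^2)$.

(d) Let $d=\Dl_{z_j}q_j$ and $s=(A^+)^\top d$. By (a) and (\ref{Lval}),
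\begin{equation}\label{linform}
 g_0'(z_j)=(Lq_j)(z_j)=q_j(z_j)\,c+s^\top r .
\end{equation}
We show that this linear form in $(c,r)$ has a large coefficient. Since $A^+A=I$, we
have $A^\top s=d$. Splitting $s$ into halves $s_1,s_2$, this reads
\[ d=s_1+\frac{B(f)-B(p)}{\dl}\,s_2+\frac{B(p)}{\dl}\,s_2 . \]
By Lemma~\ref{lem:herm}, $d$ is a combination of the $q_i$ plus $O^*(\|s\|)$. Now
multiply by $x-z_j$. We have $(x-z_j)d=q_j-q_j(z_j)$, while
\[ (x-z_j)q_i=p+(z_i-z_j)q_i\in V_j \]
for every $i$, including $i=j$. Therefore $\dist(q_j,V_j)\lesssim|q_j(z_j)|+\|s\|$. By
Lemma~\ref{lem:kappa}(b), some coefficient $\alpha$ of (\ref{linform}) has
$|\alpha|\gtrsim1/\kappa_j$. Fix all the random integers except the one multiplying
$\alpha$. At most one of its $M$ values makes (\ref{linform}) smaller than $|\alpha|/2$
in modulus.
\end{proof}

For example, let $p=x^n$. The second block of (\ref{lsq}) forces $w_{n-1}\approx0$, and
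\[ g_0=w_{n-1}+w_{n-2}\,x+\cdots,\qquad h_0=n\,w_{n-2}+\cdots. \]
So $g_0$ has a simple root near $0$, where $h_0/g_0'\approx n$.

\subsection{Solving the least squares problem}

We use the divide-and-conquer inversion of Morf \cite{morf} and Bitmead and Anderson
\cite{ba}, after a transformation to Cauchy-like form as in \cite{gko}. Rounding
errors are counted level by level, in the manner of \cite{ddh}.

\begin{lemma}\label{lem:solve}
Let $f$ have dyadic coefficients of $O(b)$ bits with $\|f\|\le3$, and let
$\dl=2^{-O(b)}$ be a power of two. The solution $w$ of (\ref{lsq}) can be computed to any
accuracy $2^{-O(b)}$ in $\Ot(nb)$ bit operations. The same then holds for $Lu$, if
$u\in P_n$ has coefficients of $O(b)$ bits.
\end{lemma}

\begin{proof}
Write $B=B(f)$ and $T=\dl^2I+\bar BB$, so that $Tw=\dl^2A^Hr$. By (\ref{bez}), a product
with $B$ takes four convolutions. Given $w$, computing $Lu$ takes one more.

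{\em The structure.} Let $Z$ be the $n\times n$ down-shift matrix, and let $\equiv$
denote equality up to a matrix of rank $O(1)$. Multiplying (\ref{bez}) by $x-y$ shows
$ZB\equiv BZ^\top$. As $Z^\top Z\equiv I$, also $Z^\top B\equiv BZ$. Hence
$Z\bar BB\equiv\bar BZ^\top B\equiv\bar BBZ$, that is, $ZT\equiv TZ$.

For $0\le s,t<n$ put $x_s=(1-\frac1{2n})e^{2\pi\mathrm is/n}$ and $y_s=1/\bar x_s$. Let
$X=\operatorname{diag}(x_s)$, $Y=\operatorname{diag}(y_s)$ and $F=(x_s^t)$. The singular
values of $F$ lie in $[\sqrt n/2,\sqrt n]$, and $FZ\equiv XF$, $ZF^H\equiv F^HY$. So the
positive definite matrix $E=FTF^H$ satisfies
\begin{equation}\label{cauchy}
 XE-EY=GH^\top,\qquad\mbox{that is,}\qquad E_{st}=\frac{(GH^\top)_{st}}{x_s-y_t},
\end{equation}
where $G$ and $H$ have $O(1)$ columns. Following the relations above produces these
{\em generators} with $O(1)$ convolutions and Fourier transforms. Since
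$T^{-1}=F^HE^{-1}F$, it suffices to invert $E$.

We have $|x_s-y_t|\ge1/n$. On any two index intervals, $(1/(x_s-y_t))$ is a Toeplitz
matrix times a diagonal matrix. So a matrix of the form (\ref{cauchy}), any of its
contiguous blocks, and their transposes can be applied with $O(1)$ convolutions. The
same is true of $E^{-1}$ once $E^{-1}G$ and $H^\top E^{-1}$ are known, because
\[ YE^{-1}-E^{-1}X=-(E^{-1}G)(H^\top E^{-1}). \]

{\em The recursion.} Call a matrix $\alpha$-regular if its Hermitian part and that of
its inverse are both at least $2^{-\alpha}I$. Such a matrix and its inverse have norm at
most $2^\alpha$. A perturbation of norm at most $2^{-3\alpha-2}$ leaves it
$(\alpha+1)$-regular. Our $E$ is $O(b)$-regular, and remains so when its generators are
rounded to sufficiently many bits, $O(b)$ in number.

Split the index interval in half, and let $R=E_{22}-E_{21}E_{11}^{-1}E_{12}$. Put
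\[ P=\big[-E_{21}E_{11}^{-1},\ I\,\big],\qquad
   Q=\left[\begin{array}{c}-E_{11}^{-1}E_{12}\\ I\end{array}\right]. \]
From $R=Q^HEQ$ we see that a positive lower bound on the Hermitian part passes to Schur
complements, as it does to diagonal blocks. Moreover $R^{-1}$ is a diagonal block of
$E^{-1}$, and $E_{11}^{-1}$ is a Schur complement in $E^{-1}$. So $E_{11}$ and $R$ are
$\alpha$-regular whenever $E$ is. Multiplying (\ref{cauchy}) by $P$ and $Q$ shows that
$R$ has the form (\ref{cauchy}), with $PG$ and $H^\top Q$ in place of $G$ and $H^\top$.

The recursive procedure takes dyadic generators of norm at most $2^\beta$ that define an
$\alpha$-regular $E$, and returns $E^{-1}G$ and $H^\top E^{-1}$ within $2^{-m}$. It calls
itself on $E_{11}$, forms and rounds $PG$ and $H^\top Q$, calls itself on the matrix
$\hat R$ defined {\em exactly} by these rounded generators, and applies the block inversion
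formula. Apart from the two calls, this takes $O(1)$ products with matrices of norm
$2^{O(\alpha+\beta+\log n)}$. If the calls and the roundings have accuracy $2^{-m'}$, then
$\hat R-R$ and the error of the result are at most $2^{-m'+O(\alpha+\beta+\log n)}$.

Thus one level of recursion increases $\alpha$ by $1$, $\beta$ by $O(\alpha)$, and $m$ by
$O(\alpha+\beta+\log n)$. Over $O(\log n)$ levels, all three stay $O(b\log^2n)$. The sizes at
each level add up to at most $n$, so each level costs $\Ot(nb)$.
\end{proof}

\subsection{The procedure and its analysis}

Let $a$ be a sufficiently large absolute integer constant. The constants implied by
$\lesssim$ never depend on $a$. Put
\[ \theta=n^a\eps^{1/3},\qquad\mbox{and call $z_j$ {\bf resolvable} if}\quad
   \kappa_j^3\,\eps\le n^{-6a}. \]
The latter is equivalent to $\theta\kappa_j\le n^{-a}$. If $\theta>2n^{2-a}$, no root is
resolvable, by Lemma~\ref{lem:kappa}(a).

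\begin{center}\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm A.} Input: $f$ and $\eps$. If $\theta>2n^{2-a}$, return the empty list.
\begin{enumerate}
\item Draw a filter $L$ for $(f,\eps)$. Compute $g$ and $h$ within $\eps$ of $Lf$ and $Lf'$.
\item Compute the candidates for $g$ by Lemma~\ref{lem:cand}. Evaluate $g$, $g'$ and $h$ at
each of them with error at most $\eps^2$.
\item Using these values, discard each candidate $\zeta$ unless $|g(\zeta)|\le\eps$ and
$|g'(\zeta)|\ge\theta$. Label each survivor with the integer nearest to
$\operatorname{Re}\,(h(\zeta)/g'(\zeta))$. Accept it if the label is positive.
\item Repeat steps 1--3 for $f^*$, and invert the points accepted in that run.
\item Return a sublist of all accepted points, with their labels, whose members are at
chordal distance at least $\theta/2$ from each other and which comes within chordal
distance $\theta$ of every accepted point.
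\end{enumerate}}}\end{center}

Step 5 is done greedily. If the retained points are stored by their cells in a grid of mesh
about $\theta$ around the sphere, each new point is compared with $O(1)$ others. By
Theorem~\ref{thm:moroz}(b) and Lemmas~\ref{lem:cand} and \ref{lem:solve}, Algorithm A takes
$\Ot(nb)$ bit operations.

\begin{theorem}\label{thm:A}
Assume (\ref{data}). With probability at least $1-1/(4n)$, the following hold.
\begin{itemize}
\item[\em(a)] For every resolvable root $z_j$, exactly one returned point $\zeta$ has
$\chi(\zeta,z_j)\le2\theta$. Its label is $\ell_j$, and $\chi(\zeta,z_j)\lesssim\kappa_j^2\eps$.
Different resolvable roots give different points.
\item[\em(b)] If all roots are resolvable, no other point is returned.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that some root is resolvable. Write $X\ll Y$ for $X\lesssim n^{-a}Y$. Only a
fixed number of such relations occur below, and we take $a$ so large that each implies
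$X\le Y/100$. For a resolvable root,
\begin{equation}\label{scales}
 \eps\kappa_j^2\ll\theta\ll1/\kappa_j\lesssim1,\qquad
 \eps\kappa_j^3\ll1,\qquad \eps\kappa_j\ll\theta^2 .
\end{equation}
With probability at least $1-2n/M\ge1-1/(4n)$, Theorem~\ref{thm:filter}(d) holds in both runs
for all roots in $\Omega$. Assume this. We use the notation of the run on $f$; the run on $f^*$
is the same with $p^*$ in place of $p$. Note that $g=g_0+O^*(\eps)$ and $h=h_0+O^*(\eps)$.

Let $z_j\in\Omega$ be resolvable and put $\sigma=g'(z_j)$. By Theorem~\ref{thm:filter},
\begin{equation}\label{three}
 |g(z_j)|\lesssim\eps\kappa_j,\qquad |\sigma|\gtrsim1/\kappa_j,\qquad
 |h(z_j)-\ell_j\sigma|\lesssim\eps\kappa_j^2 .
\end{equation}
In particular $\theta\ll|\sigma|$. So for $x\in\Omega$ with $|x-z_j|\le20\theta$,
\begin{equation}\label{taylor}
 |g'(x)-\sigma|\le\tfrac12|\sigma|,\qquad
 |g(x)-g(z_j)-\sigma(x-z_j)|\le\tfrac12|\sigma|\,|x-z_j| .
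\end{equation}

{\em Survivors near a resolvable root are accurate.} Let $\zeta$ be a survivor with
$\chi(\zeta,z_j)\le2\theta$, where $z_j$ is any resolvable root. Since $|\zeta|\le1+2/n\le2$ and
$\theta\ll1$, we have $|\zeta-z_j|\le20\theta$ and $z_j\in\Omega$. By (\ref{three}) and
(\ref{taylor}),
\[ |\zeta-z_j|\le2\big(|g(\zeta)|+|g(z_j)|\big)/|\sigma|\lesssim\eps\kappa_j^2 . \]
Hence $|h(\zeta)-\ell_jg'(\zeta)|\lesssim\eps\kappa_j^2$, and
$|h(\zeta)/g'(\zeta)-\ell_j|\lesssim\eps\kappa_j^3\ll1$. At any survivor, the evaluation errors
change the quotient by $\lesssim\eps^2/\theta^2\ll1$. So $\zeta$ is accepted with label $\ell_j$.

{\em Such a survivor exists.} Take the run in which $|z_j|\le1$. On the circle about $z_j$ of
radius $3(|g(z_j)|+\eps)/|\sigma|\lesssim\eps\kappa_j^2$, (\ref{taylor}) gives
$|g(x)-\sigma(x-z_j)|<|\sigma(x-z_j)|$. By Rouch\'e's theorem $g$ has a root $\zeta_*$ inside. It
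satisfies $|\zeta_*|\le1+1/n$ and $|g'(\zeta_*)|\ge|\sigma|/2\ge\eps$. By Lemma~\ref{lem:cand}, some
candidate $\zeta$ is within $\eps^2$ of $\zeta_*$. Then $|g(\zeta)|\lesssim\eps^2\ll\eps$ and
$|g'(\zeta)|\ge|\sigma|/2\ge2\theta$. So $\zeta$ survives, and $\chi(\zeta,z_j)\ll\theta$.

Step 5 now returns a point within $2\theta$ of $z_j$. All accepted points within that distance
are within $\theta/100$ of $z_j$, so it returns only one. By Lemma~\ref{lem:kappa}(c) and
(\ref{scales}), every other root is at chordal distance more than $4\theta$ from $z_j$. This
proves (a).

For (b), let $\zeta$ be a survivor with $\chi(\zeta,z_i)>2\theta$ for all $i$. Then
$|\zeta-z_i|\ge2\theta\max(1,|z_i|)$ for every finite root, and $|g_0(\zeta)|\lesssim\eps$. By
Theorem~\ref{thm:filter}(a) and (b),
\[ |h_0(\zeta)|=\Big|\sum_i\ell_i\,\frac{g_0(\zeta)-g_0(z_i)}{\zeta-z_i}\Big|
   \lesssim\frac{\eps K}{\theta}. \]
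Thus $|h(\zeta)/g'(\zeta)|\lesssim\eps K/\theta^2\ll1$. The label is $0$, and $\zeta$ is not accepted.
\end{proof}

\section{Algorithm B: refinement with given multiplicities}\label{sec:B}

\subsection{Remarks on previous work}

The error bound of Algorithm A is proportional to $\kappa_j^2$. Once the multiplicities are
known, the Gauss-Newton iteration of \cite{zeng} gives an error proportional to the condition
number itself. Each step evaluates the {\em coefficient operator}, which maps roots to
coefficients, and applies the pseudo-inverse of its Jacobian. We keep this outline and replace
the pseudo-inverse with a filter.

The coefficient operator also needs a new method. In an ordinary product tree, the product of
the norms of two factors can exceed the norm of their product by a factor exponential in $n$.
This leads to a cost of $\Ot(n(n+b))$ bit operations even for roots in the unit disk; see
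\cite{msw}. We avoid the cancellation by pairing nearby roots and splitting each pair at random,
a standard idea in discrepancy theory \cite{matousek}.

\subsection{Evaluating the coefficient operator}

\begin{lemma}\label{lem:prod}
Let $n$ factors be given, each of the form $x-\xi$ or $1-\xi x$, where $\xi$ is a dyadic number
of $O(b)$ bits with $|\xi|\le1$. With probability at least $1-1/(8nb)$, one can compute in
$\Ot(nb)$ bit operations a polynomial within $2^{-b}$ of a scalar multiple $\hat p$ of their
product, with $\frac12\le\|\hat p\|\le2$.
\end{lemma}

\begin{proof}
We build a balanced product tree in which every node $u=u_1u_2$ satisfies
\begin{equation}\label{balanced}
 \|u_1\|\,\|u_2\|\le2^{O(\log^2(nb))}\,\|u\| .
\end{equation}
Each computed polynomial is rescaled to have norm about one. By (\ref{balanced}), relative errors
grow by a factor $2^{O(\log^2(nb))}$ per level. So a working precision of $b+O(\log^3(nb))$ bits
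suffices, and the cost is $\Ot(nb)$.

On the unit circle $|1-\xi x|=|x-\bar\xi|$. Hence the factors have moduli $|x-\xi_i|$ there, for
points $\xi_1,\dots,\xi_n$ of the unit disk. Subdivide the square $[-1,1]^2$ dyadically until the
side is at most $n^{-3}$. To split the factors at a node, process the occupied cells from the finest
level upward. In each cell, pair off the points that are still unpaired, and pass the leftover point,
if any, to the parent cell. A cell that is not of the finest level creates at most two pairs. For each
pair, toss a fair coin to decide which factor goes to $u_1$ and which to $u_2$. A final leftover goes
to $u_1$. The time is nearly linear in the number of factors.

For the analysis, divide the unit circle into $20n$ equal arcs. Each arc contains a point at distance
at least $1/(100n^2)$ from all the $\xi_i$, since the excluded arcs have total length at most
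$\pi/(100n)$. Let $\Xi$ consist of one such point from each arc. By Bernstein's inequality,
$\|y\|\le\max_{|x|=1}|y(x)|\le2\max_\Xi|y|$ for every $y\in P_n$.

Fix $x\in\Xi$. Up to $O(\log n)$ from the leftover, $\log|u_1(x)/u_2(x)|$ is a sum, with independent
random signs, of one term $\log|x-\xi|-\log|x-\xi'|$ for each pair. Every term is $O(\log n)$, and is at
most $|\xi-\xi'|/\min(|x-\xi|,|x-\xi'|)$ in modulus. We bound the sum of the squares of the terms.
Pairs from the finest level give terms $O(1/n)$, which contribute $O(1)$. At any other level, with side
$s$, there are $O(1)$ cells within distance $s$ of $x$, which contribute $O(\log^2n)$. For $t\ge1$ there
are $O(t)$ cells at distance between $ts$ and $(t+1)s$, with terms $O(1/t)$. As $t=O(n^3)$, these
contribute $O(\log n)$ in all. The total over all levels is $O(\log^3n)$.

Apply Hoeffding's inequality and a union bound over $\Xi$ and the nodes. With probability at least
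$1-1/(8nb)$, we have $|\log|u_1(x)/u_2(x)||\le\Gamma=O(\log^2(nb))$ at every node and every $x\in\Xi$.
Then $|u_i(x)|^2\le e^\Gamma|u(x)|\le e^\Gamma\sqrt{n+1}\,\|u\|$ on $\Xi$ for $i=1,2$, which gives
(\ref{balanced}).
\end{proof}

\subsection{The iteration}

\begin{center}\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm B.} Input: $f$, $\eps$, the multiplicities $\ell_j$ and root estimates $\hat z_j$.
Put $\dl=\eps^5$ and $m=\lceil\log_2b\rceil+1$. Repeat the following $m$ times.
\begin{enumerate}
\item Move each $\hat z_j$ by a chordal distance $O(\eps)$, so that $\hat z_j$ or $1/\hat z_j$ is stored
as a dyadic number of $O(b)$ bits with modulus between $\eps$ and $1$.
\item By Lemma~\ref{lem:prod}, compute $\hat f$ within $\dl$ of a polynomial $\hat p$ with roots
$\hat z_j$, multiplicities $\ell_j$, and $\frac12\le\|\hat p\|\le2$.
\item Draw $m$ independent filters for $(\hat f,\dl)$. For each stored $\hat z_j$, choose the filter $L$
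that maximizes $|(Lf')(\hat z_j)|$, and set
\[ \hat z_j\ \leftarrow\ \hat z_j-\frac{(Lf)(\hat z_j)}{(Lf')(\hat z_j)} . \]
All values are computed within $\eps$. Update the stored $1/\hat z_j$ in the same way, using
$\hat f^*$ and $f^*$.
\end{enumerate}}}\end{center}

By Theorem~\ref{thm:moroz}(b) and Lemmas~\ref{lem:solve} and \ref{lem:prod}, the cost is $\Ot(nb)$ bit
operations. A run that would divide by zero or exceed this cost is abandoned. Under the hypotheses of the
next theorem, this happens only in the failure event.

\begin{theorem}\label{thm:B}
Assume (\ref{data}), that all roots are resolvable, and that the initial estimates satisfy
$\chi(\hat z_j,z_j)\le n^{-a}/K$. With probability at least $1-1/(4n)$, the output of Algorithm B
satisfies $\chi(\hat z_j,z_j)\lesssim\kappa_j\,\eps$ for all $j$.
\end{theorem}

\begin{proof}
Consider one pass. After step 1, let $\eta$ be the larger of $\eps$ and $\max_i\chi(\hat z_i,z_i)$. We
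claim that there is $N=n^{O(1)}$, independent of $a$, such that $NK\eta\le1/4$ implies that the new error
of each $\hat z_j$, including the next rounding, is at most
\begin{equation}\label{step}
 N\kappa_j(\eps+\eta^2),
\end{equation}
except with probability $1/(8nb)+nM^{-m}$.

By Lemma~\ref{lem:kappa}(d), the $\hat z_i$ are distinct and $\hat\kappa_i\le4\kappa_i$. They are finite,
with $|\hat z_i|\le1/\eps$. Also $K^2\le1/\eps$, by resolvability. Suppose that step 2 succeeds, so that
Theorem~\ref{thm:filter} applies to $\hat p$ and $\hat f$. By reversal it suffices to treat a stored
$\hat z_j$, with $|\hat z_j|\le1$. For any one of the filters, put
\[ \Lambda(u)=(Lu)(\hat z_j),\qquad \hat g=L\hat p,\qquad
   \sigma=\Lambda(\hat q_j)=\hat g'(\hat z_j). \]
Then $\|\Lambda\|\lesssim1$, and $|\hat g(\hat z_i)|\lesssim\dl K/\eps$ for all $i$. For $i\ne j$,
Lemma~\ref{lem:kappa}(c) gives
\[ |\Lambda(\hat q_i)|=\left|\frac{\hat g(\hat z_j)-\hat g(\hat z_i)}{\hat z_j-\hat z_i}\right|
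   \lesssim\frac{\dl K^2}{\eps}\le\eps^3 . \]
Likewise $\Lambda(\hat p)=O^*(\eps^3)$. By (\ref{vq}), $\Lambda(\hat v_i)=O^*(\eps)$ for $i\ne j$, and
$\Lambda(\hat v_j)=(1+|\hat z_j|^2)\sigma+O^*(\eps)$.

Let $z_i$ be the root of $\lambda_{\hat z_i}+t_i\mu_{\hat z_i}$, so $|t_i|\le2\eta$. By
Lemma~\ref{lem:move}(b), there is $\gamma$ with $1/8\le|\gamma|\le8$ such that
\[ f=\gamma\Big(\hat p+\sum_i\ell_it_i\hat v_i\Big)+O^*(\eps+\eta^2),\qquad
   f'=\gamma\sum_i\ell_i\hat q_i+O^*(\eta). \]
Moreover $\hat z_j-z_j=t_j(1+\overline{\hat z_j}\,z_j)=t_j(1+|\hat z_j|^2)+O(\eta^2)$. Applying $\Lambda$,
we obtain
\[ \Lambda(f)=\gamma\ell_j\sigma\,(\hat z_j-z_j)+O^*(\eps+\eta^2),\qquad
   \Lambda(f')=\gamma\ell_j\sigma+O^*(\eta). \]
Hence, for every filter,
\[ \Lambda(f)-(\hat z_j-z_j)\,\Lambda(f')=O^*(\eps+\eta^2). \]
Except with probability $M^{-m}$, one of the $m$ filters has $|\sigma|\gtrsim1/\kappa_j$. If $N$ is large
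enough, the chosen filter then has $|\Lambda(f')|\gtrsim1/\kappa_j$. Evaluation errors of size $\eps$ affect
neither estimate. Dividing by $\Lambda(f')$ proves (\ref{step}). We take $N\ge2n^2$, so that (\ref{step}) is
at least $\eps$.

Put $y=2NK\eta$ and $\beta=4N^2K^2\eps$. For large $a$, both are at most $1/2$ in the first pass. By
(\ref{step}), the next value of $y$ is at most $(y^2+\beta)/2\le\max(y^2,\beta)$. After $m-1$ passes,
$y\le\max(2^{-b},\beta)=\beta$. Then $\eta\le2NK\eps$, so $\eta^2\le\beta\eps\le\eps$. The last pass gives
errors at most $2N\kappa_j\eps$. The total failure probability is at most
$m/(8nb)+mnM^{-m}\le1/(4n)$.
\end{proof}

\section{The condition number on a pejorative manifold}\label{sec:avg}

\subsection{Remarks on previous work}

Zeng \cite{zeng} tabulates condition numbers that decrease as the multiplicities grow. For simple roots and
the Bombieri-Weyl norm, the distribution of the condition number was studied by Shub and Smale \cite{ss},
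and its moments by Beltr\'an and Pardo \cite{bp}. Their arguments use unitary invariance. We use instead the
standard computation of the degree of a variety by integrating K\"ahler forms, and an integration by parts of
the kind introduced by Chern, Levine and Nirenberg \cite{cln}.

\subsection{Average and smoothed bounds}

Fix $\ell=(\ell_1,\dots,\ell_k)$ with sum $n$. The pejorative manifold $\Pi_\ell$ is the set of polynomials
with these multiplicities, taken up to scaling. It has a finite volume in the Fubini-Study metric of the
projective space of $P_n$. The {\em uniform distribution} is this volume, normalized. For any nonzero
$p_0\in P_n$ and any $\rho>0$, the {\em smoothed distribution} has a density with respect to the volume that is
proportional to
\[ \exp\big(-\sin^2\angle(p,p_0)/\rho^2\big). \]
Roots of equal multiplicity are numbered at random.

\begin{theorem}\label{thm:avg}
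For every multiplicity structure $\ell$ and every $j$, the following hold.
\begin{itemize}
\item[\em(a)] Under the uniform distribution, \ $\mathbb E\,\kappa_j^2=1/\ell_j$. This remains true if $\kappa_j$
and the volume are both defined by any other Hermitian inner product on $P_n$.
\item[\em(b)] Under every smoothed distribution, \
$\mathbb E\,\kappa_j^2\le k\big(1+2\ln(2n)/\rho^2\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the product of $k$ Riemann spheres. Locally on $\mathcal X$, choose nonzero
$\phi_i\in P_1$ with root $z_i$ that depend holomorphically on $z_i$, and put $p=\prod\phi_i^{\ell_i}$. The forms
\[ \omega=\ddb\ln\|p\|^2,\qquad \alpha_i=\ddb\ln\|\phi_i\|^2 \]
do not depend on these choices. They are smooth, closed and semipositive on the compact manifold $\mathcal X$.
The tuples of distinct points form a finite covering of $\Pi_\ell$, on which the volume is a constant multiple of
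$\omega^k$.

At such a tuple use the coordinates $t_i$ given by $\phi_i=\lambda_{z_i}+t_i\mu_{z_i}$. At $t=0$, the Hermitian
forms that correspond to $\alpha_j$ and $\omega$ are
\[ |t_j|^2\qquad\mbox{and}\qquad \dist\Big(\sum_i\ell_it_iv_i,\ \mathbb Cp\Big)^2\Big/\|p\|^2 . \]
The maximum of their ratio is $\kappa_j^2$. Since $\alpha_j$ has rank one, this is also its trace with respect to
$\omega$. Hence
\begin{equation}\label{trace}
 \kappa_j^2\,\omega^k=k\,\alpha_j\wedge\omega^{k-1}.
\end{equation}

(a) The function $\ln(\|p\|^2/\prod\|\phi_i\|^{2\ell_i})$ is smooth on all of $\mathcal X$, so
$\omega-\sum\ell_i\alpha_i$ is exact. Each $\alpha_i$ has integral $2\pi$ over its sphere. By Stokes' theorem,
\[ \int_{\mathcal X}\omega^k=k!\,(2\pi)^k\prod_i\ell_i,\qquad
   \int_{\mathcal X}\alpha_j\wedge\omega^{k-1}=(k-1)!\,(2\pi)^k\prod_{i\ne j}\ell_i . \]
With (\ref{trace}), the mean is $1/\ell_j$. No property of the inner product on $P_n$ was used.

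(b) By Lemma~\ref{lem:move}(a), the smooth function
\[ U=\ln\frac{2n^2\,\|p\|^2}{\|\phi_j\|^2\,\|p/\phi_j\|^2} \]
on $\mathcal X$ satisfies $0\le U\le2\ln(2n)$. Since $\ddb\ln\|p/\phi_j\|^2\ge0$, we have
$\alpha_j\le\omega-\ddb U$.

The density is proportional to $\psi=e^{\varphi/\rho^2}$, where $\varphi=\cos^2\angle(p,p_0)$. Where $\varphi>0$,
\[ \ddb\varphi\ge\varphi\,\ddb\ln\varphi=-\varphi\,\omega\ge-\omega . \]
Where $\varphi=0$, it has a minimum, and $\ddb\varphi\ge0$. So $\ddb\psi\ge-\rho^{-2}\psi\,\omega$ everywhere.
Integrating by parts,
\[ \int\psi\,\alpha_j\wedge\omega^{k-1}
 \le\int\psi\,\omega^k-\int U\,\ddb\psi\wedge\omega^{k-1}
 \le\Big(1+\frac{2\ln(2n)}{\rho^2}\Big)\int\psi\,\omega^k . \]
Together with (\ref{trace}), this proves (b).
\end{proof}

\section{The combined method}\label{sec:comb}

\subsection{The main theorem}

The combined method runs Algorithm A and reports its list. If the labels add up to $n$, it also runs Algorithm B
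on that list.

\begin{theorem}\label{thm:main}
There are absolute constants $a$ and $C$ with the following property. Let $p\in P_n$, $f$ and $\eps=2^{-b}$ satisfy
(\ref{data}). Given $f$ and $b$, the combined method takes $\Ot(nb)$ bit operations, and with probability at least
$1-1/(2n)$ the following hold.
\begin{itemize}
\item[\em(a)] Every root with $\kappa_j^3\eps\le n^{-6a}$ appears in the list of Algorithm A, with its exact
multiplicity and with chordal error at most $n^C\kappa_j^2\eps$. No other listed point is within chordal distance
$\eps^{1/3}$ of that root.
\item[\em(b)] If every root satisfies $\kappa_j^3\eps\le n^{-6a}$, the method returns the exact multiplicity structure
of $p$, and each root with chordal error at most $n^C\kappa_j\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem~\ref{thm:A}. In case (b), that theorem gives the multiplicities, and estimates with
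errors $\lesssim K^2\eps\le n^{-6a}/K$. For large $a$ these errors are at most $n^{-a}/K$, so Theorem~\ref{thm:B} applies.
\end{proof}

\begin{cor}
There is an absolute constant $C$ with the following property. Let $\ell$ be any multiplicity structure of degree $n$.
Draw $p\in\Pi_\ell$ from a smoothed distribution with $\rho\le1$, or from the uniform distribution, in which case put
$\rho=1$. Let $b\ge C\log_2(n/\rho)$, and let $f$ be any approximation that satisfies (\ref{data}). With probability at
least $1-1/n$, the combined method returns $\ell$ and all roots to $b-C\log_2(n/\rho)$ bits in the chordal metric, using
$\Ot(nb)$ bit operations.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:avg}, $\mathbb E\,K^2\le2n^3/\rho^2$. By Markov's inequality, $K\le2n^2/\rho$ with probability at
least $1-1/(2n)$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Sharpness and limitations}\label{sec:sharp}

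The cost in Theorem~\ref{thm:main} is the length of the input, up to logarithmic factors. The error in part (b) is
optimal up to the power of $n$. Indeed, by Definition~\ref{def:kappa}, as $\eps\to0$ the polynomials with the same
structure that lie within $\eps$ of $p$ have their $j$-th roots spread over a distance of order $\kappa_j\eps$.

The exponent $3$ cannot be lowered for any algorithm. For small $s>0$ consider
\[ (x^2-3s^2)^2=x^4-6s^2x^2+9s^4,\qquad
   (x-s)^3(x+3s)=x^4-6s^2x^2+8s^3x-3s^4 . \]
For either polynomial $p$, with roots $z_i\ne z_j$, we have $q_i=x^3+z_ix^2+\cdots$. Write $u_t$ for the coefficient of
$x^t$ in $u$. The functional $u\mapsto u_2-z_iu_3+6s^2u_4$ vanishes on $V_j$ and takes the value $z_j-z_i$ on $q_j$. So
all condition numbers are $O(1/s)$. The two polynomials have the structures $(2,2)$ and $(3,1)$, and they are consistent
with the same data for some $\eps=O(s^3)$. For every $\gamma<3$ we then have $K^\gamma\eps\to0$ as $s\to0$, and yet the
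data do not determine the structure.

Three limitations remain. The algorithms are randomized and do not certify their output. When some root is not resolvable,
the list of Algorithm A may contain further points, about which we claim nothing. Finally, the algorithms are analyzed only
for the unweighted coefficient norm. A polynomial whose coefficients vary widely in size can be much better conditioned
under the relative weights used in the experiments of \cite{zeng}, and we do not know whether a nearly linear cost is
attainable for those weights.

\begin{thebibliography}{99}

\bibitem{bssxy} R.~Becker, M.~Sagraloff, V.~Sharma, J.~Xu, and C.~Yap, {\em Complexity analysis of root clustering for a
complex polynomial}, Proc. ISSAC 2016, pp.~71--78.

\bibitem{bp} C.~Beltr\'an and L.~M. Pardo, {\em Fast linear homotopy to find approximate zeros of polynomial systems},
Found. Comput. Math., 11 (2011), pp.~95--129.

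\bibitem{ba} R.~R. Bitmead and B.~D.~O. Anderson, {\em Asymptotically fast solution of Toeplitz and related systems of
linear equations}, Linear Algebra Appl., 34 (1980), pp.~103--116.

\bibitem{cln} S.~S. Chern, H.~I. Levine, and L.~Nirenberg, {\em Intrinsic norms on a complex manifold}, in Global Analysis
(Papers in Honor of K.~Kodaira), Univ. Tokyo Press, 1969, pp.~119--139.

\bibitem{ddh} J.~Demmel, I.~Dumitriu, and O.~Holtz, {\em Fast linear algebra is stable}, Numer. Math., 108 (2007),
pp.~59--91.

\bibitem{gko} I.~Gohberg, T.~Kailath, and V.~Olshevsky, {\em Fast Gaussian elimination with partial pivoting for matrices
with displacement structure}, Math. Comp., 64 (1995), pp.~1557--1576.

\bibitem{imbach} R.~Imbach and G.~Moroz, {\em Fast evaluation and root finding for polynomials with floating-point
coefficients}, Proc. ISSAC 2023; arXiv:2302.06244.

\bibitem{kahan} W.~Kahan, {\em Conserving confluence curbs ill-condition}, Technical Report 6, Computer Science,
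University of California, Berkeley, 1972.

\bibitem{kvb} P.~Kravanja and M.~Van Barel, {\em Computing the Zeros of Analytic Functions}, Lecture Notes in Mathematics
1727, Springer, 2000.

\bibitem{krein} M.~G. Krein and M.~A. Naimark, {\em The method of symmetric and Hermitian forms in the theory of the
separation of the roots of algebraic equations}, Linear and Multilinear Algebra, 10 (1981), pp.~265--308.

\bibitem{matousek} J.~Matou\v{s}ek, {\em Geometric Discrepancy}, Springer, 1999.

\bibitem{msw} K.~Mehlhorn, M.~Sagraloff, and P.~Wang, {\em From approximate factorization to root isolation with
application to cylindrical algebraic decomposition}, J. Symbolic Comput., 66 (2015), pp.~34--69; arXiv:1301.4870.

\bibitem{morf} M.~Morf, {\em Doubling algorithms for Toeplitz and related equations}, Proc. IEEE ICASSP 1980,
pp.~954--959.

\bibitem{moroz} G.~Moroz, {\em New data structure for univariate polynomial approximation and applications to root
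isolation, numerical multipoint evaluation, and other problems}, Proc. FOCS 2021; arXiv:2106.02505.

\bibitem{pan02} V.~Y. Pan, {\em Univariate polynomials: nearly optimal algorithms for numerical factorization and
root-finding}, J. Symbolic Comput., 33 (2002), pp.~701--733.

\bibitem{py} G.~Papandreou and A.~L. Yuille, {\em Gaussian sampling by local perturbations}, Advances in Neural Information
Processing Systems 23, 2010.

\bibitem{ss} M.~Shub and S.~Smale, {\em Complexity of Bezout's theorem II: volumes and probabilities}, in Computational
Algebraic Geometry, Progr. Math. 109, Birkh\"auser, 1993, pp.~267--285.

\bibitem{szego} G.~Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{wuzeng} W.~Wu and Z.~Zeng, {\em The numerical factorization of polynomials}, Found. Comput. Math., 17 (2017),
pp.~259--286; arXiv:2103.04888.

\bibitem{zeng} Z.~Zeng, {\em Computing multiple roots of inexact polynomials}, Math. Comp., 74 (2005), pp.~869--903;
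arXiv:2301.07880.

\end{thebibliography}

\end{document}
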